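# A Two-Square Energy for Quantized Stochastic Primal–Dual Methods under Relaxed Global Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Sarkar, Raghuvanshi, Chakrabarti and Baranwal (2026): under the restricted secant inequality (RSI), the quantized stochastic primal–dual method q-PDGD converges linearly to an explicit neighborhood of the optimal set. We write the method as a damped oscillator and use an energy that is a sum of two squares. Its decrease follows from expanding the squares and applying one polarization identity. The resulting bound implies the original theorem with its stated constants, on its whole parameter range. The same one-step lemma also yields their $\mathcal O(1/k)$ theorem and their theorem under the Polyak–Łojasiewicz (PL) inequality.

## 1 Introduction

Agents that jointly minimize a sum of private costs often have only noisy gradients and can exchange only a few bits. Primal–dual methods suit this setting, because the dual variable corrects the disagreement caused by unequal costs.

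Sarkar et al. [2026] analyze such a method, q-PDGD, without convexity. Their main result is their Theorem 1. Its proof first establishes an RSI for a penalized objective. It then builds a Lyapunov function from three auxiliary functions, one of them indefinite, and bounds it above and below. Each auxiliary function is differentiated along a continuous-time flow, and the descent lemma transfers the result to discrete time. Six interdependent constants are tracked along the way.

A different energy makes most of these steps unnecessary. Our contributions are:

- **A direct proof under RSI.** The energy is a sum of two squares with a single parameter, which is also its decay rate. We need no upper bound on the energy, no Lipschitz constant for its gradient, no flow, and no outside result.
- **Rates at full strength.** We recover the original step-size range, contraction factor and neighborhood (Theorem 1), and the $\mathcal O(1/k)$ rate (Theorem 2). Our decay rate has no factor of the graph condition number.
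- **The PL regime from the same lemma.** One more application of the lemma replaces the original componentwise analysis of a four-part Lyapunov function (Theorem 3).

## 2 Related Work

The noiseless dynamics appear in Kia et al. [2015]. The closest proofs are those of Yi et al. [2020] and Sarkar et al. [2026], the second being a stochastic version of the first. Both add a cross term to the usual primal–dual energy, as do Qu and Li [2019] and Chakrabarti and Baranwal [2023].

Shorter arguments are known for other statements. Alghunaim and Sayed [2019] avoid the cross term for convex costs with a unique minimizer. With step-size $h$, their dual error contracts by $1-\Theta(h^2)$ per step, whereas Theorems 1 and 2 need $1-\Theta(h)$. Li and Nagahara [2024] treat a related noiseless flow under RSI by the Kalman–Yakubovich–Popov lemma, with a unique minimizer and no explicit rate.

Several of our ingredients are borrowed. Replacing a velocity $\dot s$ by $\dot s+rs$ is a classical device for damped wave equations [Temam, 1997, Ch. IV]. The link between primal–dual flows and damped oscillators is also known; see Niederländer [2023]. Running sums of iterates, and the splitting of the secant term into mean and disagreement, occur in Shi et al. [2015]. Our inequality (11) is a two-vector variant of that calculation, in the form given by Yi et al. [2020]. Under PL we center the dual variable at the gradient of the current mean, following Yi et al. [2019].

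Our part is to apply the shift to q-PDGD so that the cross term is absorbed into a square and the Laplacian terms combine through the identity (9).

## 3 Notations & Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_M^2=u^\top Mu$ for $M\succeq0$, and $\mathcal P_X$ for the projection onto a closed convex set $X$. A vector $x\in\mathbb R^{nd}$ has blocks $x_1,\dots,x_n\in\mathbb R^d$ with mean $x_{\rm av}$, and $\bar x=\mathbf 1_n\otimes x_{\rm av}$. The map $Kx=x-\bar x$ is the orthogonal projection onto the *disagreement space* $\mathcal D=\{x:x_{\rm av}=0\}$.

Let $f$ be differentiable, with minimum value $f^*$ and a nonempty convex set of minimizers $X^*$.

**Definition 1.** $f$ satisfies the RSI with constant $\nu>0$ if $\nabla f(y)^\top(y-\mathcal P_{X^*}(y))\ge\nu\|y-\mathcal P_{X^*}(y)\|^2$ for all $y$.

**Definition 2.** $f$ satisfies the PL inequality with constant $\nu>0$ if $\|\nabla f(y)\|^2\ge2\nu(f(y)-f^*)$ for all $y$.

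## 4 Problem Setup and the q-PDGD Algorithm

There are $n\ge2$ agents, who minimize $f=\sum_if_i$ over $\mathbb R^d$. Put $F(x)=\sum_if_i(x_i)$ and $\mathcal X^*=\{\mathbf 1_n\otimes y:y\in X^*\}$.

**Network Model.** Let $L$ be the Kronecker product of the weighted graph Laplacian with $I_d$. Let $\lambda$ and $\Lambda$ be its smallest positive and its largest eigenvalue.

**Random Quantization Model.** At step $k$ the agents transmit $Q(x(k))=x(k)+\xi(k)$. With $\mathcal F_k$ the history before this step, the model is

$$\mathbb E[\xi(k)\mid\mathcal F_k]=0,\qquad \mathbb E[\|\xi(k)\|^2\mid\mathcal F_k]\le nd\Delta^2/4. \tag{1}$$

Unbiased random rounding to a grid of spacing $\Delta$ satisfies (1) for inputs within the range of the grid. As in Sarkar et al. [2026], (1) is taken to hold at every step.

### 4.1 Assumptions

We keep the assumptions and numbering of Sarkar et al. [2026].

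1. $X^*$ is nonempty and convex.
2. Every $\nabla f_i$ is $\ell$-Lipschitz, with $\ell>0$.
3. $f$ satisfies the RSI with constant $\nu$.
4. $f$ satisfies the PL inequality with constant $\nu$.
5. $\nabla F$ takes a single value on $\mathcal X^*$.
6. The graph is undirected and connected.
7. Agent $i$ observes $\nabla f_i(x_i(k))+\zeta_i(k)$, where $\mathbb E[\zeta_i(k)\mid\mathcal F_k]=0$ and $\mathbb E[\|\zeta_i(k)\|^2\mid\mathcal F_k]\le\sigma^2$.

Assumption 6 gives $LK=KL=L$ and $\lambda K\preceq L\preceq\Lambda K$, so $L$ is a bijection of $\mathcal D$. The two noises need not be independent.

### 4.2 Stochastic Quantized PDGD Algorithm

Fix $\alpha,\beta>0$, any $x(0)$, and $v(0)=0$. The method is

$$\begin{aligned}x(k+1)&=x(k)-h\big(\alpha LQ(x(k))+\beta v(k)+\nabla F(x(k))+\zeta(k)\big),\\ v(k+1)&=v(k)+h\beta LQ(x(k)).\end{aligned}\tag{2}$$

In particular, $v(k)\in\mathcal D$ for all $k$. In each proof, $e$ will be a primal error, $g$ a gradient difference, and $\beta Ls$ the dual error, with $s\in\mathcal D$. In these variables a step takes the form

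$$e^+=e-h\big(\alpha L(e+\xi)+\beta^2Ls+g+\zeta\big),\qquad s^+=s+hK(e+\xi). \tag{3}$$

On $\mathcal D$ this is an oscillator with position $s$, velocity $e$, friction $\alpha L$ and stiffness $\beta^2L$. For $r>0$, define its shifted energy by

$$\boxed{\,V(e,s)=\|z\|^2+W,\qquad z=e+rs,\qquad W=\beta^2\|s\|_L^2.\,}$$

The noise enters only through

$$S=(2\alpha^2\Lambda^2+\beta^2\Lambda)\,\frac{nd\Delta^2}4+2n\sigma^2 .$$

**Lemma 1.** *Let $0<r\le\min\{\beta^2/\alpha,\ \alpha\lambda/2\}$ and $h>0$. Fix $s\in\mathcal D$ and $e,g\in\mathbb R^{nd}$ with $\|g\|\le\ell\|e\|$. Let $\xi,\zeta$ have mean zero, with $\mathbb E\|\xi\|^2\le nd\Delta^2/4$ and $\mathbb E\|\zeta\|^2\le n\sigma^2$. Then, writing $V=V(e,s)$,*

$$r^2\|s\|^2\le\tfrac12W,\qquad \|e\|^2\le\tfrac32V, \tag{4}$$

*and the step (3) satisfies $\mathbb EV(e^+,s^+)\le V-hD+h^2(R+S)$, where*

$$\begin{aligned}D&=rW+(\alpha\lambda-r)\big(\|Ke\|^2+\|Kz\|^2\big)+2z^\top g,\\ R&=(3\alpha^2\Lambda^2+3\ell^2+\beta^2\Lambda)\|e\|^2+3\beta^2\Lambda W.\end{aligned}$$

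## 5 Key Results and Convergence Analysis of q-PDGD

Let $\mu=\nu/n$ and $T=2\ell^2/\mu+\ell$. The condition that Sarkar et al. [2026] place on $\alpha$ is exactly $\alpha\lambda>T$. Our analysis under RSI uses two constants:

$$r=\min\Big\{\frac{\beta^2}{\alpha},\ \mu,\ \frac{\alpha\lambda-T}{2}\Big\},\qquad H=\tfrac92\big(\alpha^2\Lambda^2+\beta^2\Lambda+\ell^2\big). \tag{5}$$

Their constants are needed only to state and recover their form of the results:

- $\nu_1=\min\{\mu/2,\ \alpha\lambda-T\}$,
- $\epsilon_1=\max\{\frac1{\nu_1}(\frac{\ell^2}{2\beta}+\beta\Lambda),\ \frac12\}$ and $\epsilon_2=\min\{\frac\beta2,\ \epsilon_1\nu_1\}$,
- $\epsilon_3=\max\{\epsilon_1+\frac12,\ \frac{\epsilon_1}\lambda+\frac\alpha{2\beta}+\frac12\}$ and $\epsilon_4=\min\{\epsilon_1-\frac12,\ \frac\alpha{2\beta}-\frac12\}$,
- $\epsilon_5=\max\{(3\alpha^2+\beta^2)\Lambda^2+3\ell^2,\ 3\beta^2\}$,
- $\eta=\sqrt2\max\{\frac{2\epsilon_1}\lambda+\alpha+1,\ 4\epsilon_1+1\}$,
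- $A=\dfrac{\epsilon_3\eta h}{2\epsilon_2\epsilon_4-h\eta\epsilon_3\epsilon_5}\cdot\dfrac{nd}4(2\alpha^2+\beta^2)\Lambda^2$ and $B=\dfrac{\epsilon_3\eta h}{2\epsilon_2\epsilon_4-h\eta\epsilon_3\epsilon_5}\cdot2n$.

**Theorem 1.** *Suppose Assumptions 1–3 and 5–7 hold, $\alpha\lambda>T$ and $\beta>0$.*

*(i) If $0<h<r/H$, then $q=h(r-Hh)$ lies in $(0,1)$, and there is a constant $V_0\ge0$ such that, for all $k$,*

$$\mathbb E\|x(k)-\mathcal P_{\mathcal X^*}(x(k))\|^2\le\tfrac32(1-q)^kV_0+\frac{3h^2S}{2q}. \tag{6}$$

*(ii) In particular, let $0<h<\min\{\frac{2\epsilon_2\epsilon_4}{\eta\epsilon_3\epsilon_5},\frac{2\epsilon_3}{\epsilon_2}\}$. Then $\rho=1-\frac{h(2\epsilon_2\epsilon_4-h\eta\epsilon_3\epsilon_5)}{4\epsilon_3\epsilon_4}$ lies in $(0,1)$, and there is $C>0$ such that, for all $k$,*

$$\mathbb E\|x(k)-\mathcal P_{\mathcal X^*}(x(k))\|\le C\rho^k+\sqrt{A\Delta^2+B\sigma^2}.$$

Part (ii) is Theorem 1 of Sarkar et al. [2026].

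**Remark 1 (Network scaling).** Their decay rate $\epsilon_2/\epsilon_3$ is at most $\frac\mu4\cdot\frac\lambda\Lambda$, by (17) below. Ours equals $\mu$ whenever $\alpha\lambda\ge T+2\mu$ and $\beta^2\ge\alpha\mu$. The graph still affects the step-size and the neighborhood through $H$ and $S$.

**Remark 2.** The original proof uses $\eta$ as a Lipschitz constant for the gradient of its Lyapunov function. That function has curvature at least $\alpha/\beta$ in $v$, while $\eta\sim\sqrt2\,\alpha$ as $\alpha\to\infty$. This step is therefore not justified for small $\beta$ and large $\alpha$. Part (ii) shows that the statement holds for those parameters too.

**Theorem 2.** *Suppose Assumptions 1–3 and 5–7 hold, $\alpha\lambda>T$ and $\beta>0$. Use step-sizes $h_k=\gamma/(k+1)$ with $\gamma>1/r$, which includes every $\gamma>2\epsilon_3/\epsilon_2$. Then there is $C>0$ such that, for all large $k$,*

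$$\mathbb E\|x(k)-\mathcal P_{\mathcal X^*}(x(k))\|^2\le C/k.$$

Under PL, Assumption 5 is not needed.

**Theorem 3.** *Suppose Assumptions 1, 2, 4, 6 and 7 hold, and that $\alpha,\beta,h>0$ satisfy*

$$\alpha\ge\beta,\qquad\alpha\lambda\ge4+\tfrac32\ell^2,\qquad\beta^2\ge4\ell^2\alpha, \tag{7}$$

$$1/h\ge\max\big\{\beta^2\Lambda+(2\alpha^2+\beta^2)\Lambda^2+\tfrac52\ell^2,\ 2\beta^2\big\}. \tag{8}$$

*Then there are $c,C>0$, independent of $k,h,\Delta,\sigma$, such that $hc<1$ and, for all $i$ and $k$,*

$$\mathbb E\|x_i(k)-\mathcal P_{X^*}(x_{\rm av}(k))\|^2+\mathbb E[f(x_{\rm av}(k))-f^*]\le C\big((1-hc)^k+hS+n\sigma^2\big).$$

This contains Theorem 3 of Sarkar et al. [2026], which asserts that the left side has a finite upper limit. Indeed, their hypotheses include $\beta+(4+\frac32\ell^2)/\lambda\le\alpha\le\kappa_2\beta$ and $\beta\ge\kappa_5$, where $\kappa_5\ge4\kappa_2\ell^2$. These give (7). Their step-size is bounded by a ratio whose numerator is at most $1$ and whose denominator is at least the right side of (8).

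### 5.1 Proof Sketches of Key Results

*Lemma 1.* Expand the two squares in $V(e^+,s^+)$. The stiffness terms leave a dissipation $2rW$. We keep one half of it. The other half turns the friction term, which pairs $z$ with $e$, into a sum of two squares. See Appendix A.1.

*Theorems 1 and 2.* Take $e=x-\mathcal P_{\mathcal X^*}(x)$. The RSI gives $D\ge rV$, and (4) gives $R\le HV$. Both theorems follow from the resulting scalar recursion. See Appendices A.2 and A.3, and Appendix B for the comparison of constants.

*Theorem 3.* Take $e=Kx$. The reference point for the dual variable now moves with the mean, and the decrease of $f(x_{\rm av})$ pays for this motion. See Appendix A.4.

## 6 Conclusion

All three convergence theorems for q-PDGD follow from one expansion of $\|e+rs\|^2+\beta^2\|s\|_L^2$. The geometry of the objective enters only after this expansion. The argument uses the symmetry of $L$ and the unbiasedness of the quantizer, so directed graphs and biased compressors would need further work.

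## References

- S. A. Alghunaim and A. H. Sayed. Linear convergence of primal-dual gradient methods and their performance in distributed optimization. arXiv:1904.01196, 2019.
- K. Chakrabarti and M. Baranwal. On linear convergence of PI consensus algorithm under the restricted secant inequality. arXiv:2310.00419, 2023.
- H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 795–811, 2016.
- S. S. Kia, J. Cortés, and S. Martínez. Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication. *Automatica*, 55:254–264, 2015.
- M. Li and M. Nagahara. Exponential convergence of augmented primal-dual gradient algorithms for partially strongly convex functions. arXiv:2410.02192, 2024.
- S. K. Niederländer. On the Arrow–Hurwicz differential system for linearly constrained convex minimization. arXiv:2301.00177, 2023.
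- G. Qu and N. Li. On the exponential stability of primal-dual gradient dynamics. *IEEE Control Systems Letters*, 3(1):43–48, 2019.
- S. Sarkar, A. Raghuvanshi, K. Chakrabarti, and M. Baranwal. Quantized stochastic primal–dual methods for distributed optimization under relaxed global geometry. arXiv:2606.11339, 2026.
- W. Shi, Q. Ling, G. Wu, and W. Yin. EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM Journal on Optimization*, 25(2):944–966, 2015.
- R. Temam. *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*, 2nd ed. Springer, 1997.
- X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson. Linear convergence of first- and zeroth-order primal-dual algorithms for distributed nonconvex optimization. arXiv:1912.12110, 2019.
- X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson. Exponential convergence for distributed optimization under the restricted secant inequality condition. *IFAC-PapersOnLine*, 53(2):2672–2677, 2020. See also arXiv:1909.03282.

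## A Detailed Proofs

### A.1 Proof of Lemma 1

Multiplying the two upper bounds on $r$ gives $r^2\le\beta^2\lambda/2$. Since $s\in\mathcal D$, it follows that $r^2\|s\|^2\le W/2$. Hence $\|e\|^2=\|z-rs\|^2\le\frac32\|z\|^2+3r^2\|s\|^2\le\frac32V$. This proves (4).

Let $M=\alpha L-rK$, so that $0\preceq(\alpha\lambda-r)K\preceq M\preceq\alpha L$. By (3),

$$e^++rs^+=z-h(Me+\beta^2Ls+g)-h(M\xi+\zeta).$$

Expand both squares in $V(e^+,s^+)$. The terms linear in the noise have mean zero, and $\beta^2(z-e)^\top Ls=rW$. We obtain the identity

$$\begin{aligned}\mathbb EV(e^+,s^+)=V&-h\big(2z^\top Me+2rW+2z^\top g\big)\\&+h^2\big(\|Me+\beta^2Ls+g\|^2+\beta^2\|e\|_L^2\big)\\&+h^2\,\mathbb E\big(\|M\xi+\zeta\|^2+\beta^2\|\xi\|_L^2\big).\end{aligned}$$

We have $\|M\|\le\alpha\Lambda$, $\|\beta^2Ls\|^2\le\beta^2\Lambda W$ and $\|g\|\le\ell\|e\|$. So the second line is at most $h^2R$, and the third is at most $h^2S$.

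For the first line, $\beta^2\ge r\alpha$ gives $rW\ge\alpha\|rs\|_L^2\ge\|z-e\|_M^2$. Moreover,

$$2z^\top Me+\|z-e\|_M^2=\|e\|_M^2+\|z\|_M^2. \tag{9}$$

As $M\succeq(\alpha\lambda-r)K$, the bracket in the first line is at least $D$. ∎

### A.2 Proof of Theorem 1(i)

Take $r$ from (5), which is admissible in Lemma 1. Let $x^*(k)=\mathcal P_{\mathcal X^*}(x(k))=\mathbf 1_n\otimes\mathcal P_{X^*}(x_{\rm av}(k))$. The vector $\nabla F(x^*(k))$ lies in $\mathcal D$, because $\nabla f$ vanishes on $X^*$. By Assumption 5 it does not depend on $k$. At each step define

$$e=x-x^*,\qquad g=\nabla F(x)-\nabla F(x^*),\qquad \beta^2Ls=\beta v+\nabla F(x^*)\ \text{ with }s\in\mathcal D,$$

and put $V_k=V(e(k),s(k))$. Then (2) is (3), with $e^+=x(k+1)-x^*(k)$ and $s^+=s(k+1)$.

The projection onto $\mathcal X^*$ depends only on the mean. So $x^*(k+1)$ is also the point of $\mathcal X^*$ nearest to $x(k+1)+rs^+$, and therefore

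$$V_{k+1}\le V(e^+,s^+). \tag{10}$$

Put $a=\|\bar e\|$, $b=\|Ke\|$ and $c=\|Kz\|$. Since $z=\bar e+Kz$, we have $\|z\|^2=a^2+c^2$. The RSI at $x_{\rm av}$ reads $\bar e^\top(\nabla F(\bar x)-\nabla F(x^*))\ge\mu a^2$. Also, $\|\nabla F(x)-\nabla F(\bar x)\|\le\ell b$ and $\|g\|\le\ell(a+b)$. Hence

$$2z^\top g\ \ge\ 2\mu a^2-2\ell ab-2\ell c(a+b)\ \ge\ \mu a^2-T(b^2+c^2). \tag{11}$$

The last step uses $2\ell a(b+c)\le\mu a^2+\frac{2\ell^2}\mu(b^2+c^2)$ and $2bc\le b^2+c^2$. By (11) and the choice of $r$,

$$D\ge rW+\mu a^2+(\alpha\lambda-T-r)(b^2+c^2)\ge rV_k.$$

By (4) and $W\le V_k$, we also have $R\le HV_k$. Apply Lemma 1 conditionally on $\mathcal F_k$ and use (10). For every $h>0$,

$$\mathbb EV_{k+1}\le(1-rh+Hh^2)\,\mathbb EV_k+h^2S. \tag{12}$$

If $0<h<r/H$, then $0<q\le r^2/(4H)<1$. Iterating (12) gives $\mathbb EV_k\le(1-q)^kV_0+h^2S/q$, and (4) gives (6). ∎

### A.3 Proof of Theorem 2

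The energy does not depend on $h$, so (12) holds with $h=h_k$. Fix $m\in(1,\gamma r)$. Choose $k_0\ge m$ such that $1-rh_k+Hh_k^2\le1-\frac m{k+1}$ for all $k\ge k_0$. Take $C'>\max\{k_0\mathbb EV_{k_0},\ \gamma^2S/(m-1)\}$.

If $k\ge k_0$ and $\mathbb EV_k\le C'/k$, then

$$\mathbb EV_{k+1}\le\frac{C'}{k+1}-\frac{(m-1)C'}{k(k+1)}+\frac{\gamma^2S}{(k+1)^2}\le\frac{C'}{k+1}.$$

Induction and (4) prove the bound with $C=\frac32C'$. By (17) below, every $\gamma>2\epsilon_3/\epsilon_2$ satisfies $\gamma r>1$. ∎

### A.4 Proof of Theorem 3

In this proof let $r=\min\{\beta^2/\alpha,\ 3/2\}$. It is admissible in Lemma 1 because $\alpha\lambda\ge4$. At each step define

$$e=Kx,\qquad g=K(\nabla F(x)-\nabla F(\bar x)),\qquad\beta^2Ls=\beta v+K\nabla F(\bar x)\ \text{ with }s\in\mathcal D.$$

Put $V_k=V(e(k),s(k))$ and $\Phi_k=F(\bar x(k))-f^*$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Let $(e^+,s^+)$ be given by (3) with $K\zeta$ in place of $\zeta$. Then (2) gives

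$$e(k+1)=e^+,\qquad s(k+1)=s^++\delta,\qquad \bar x(k+1)=\bar x-h(p+\bar\zeta).$$

Here $p=(I-K)\nabla F(x)$, and $\delta\in\mathcal D$ solves $\beta^2L\delta=K(\nabla F(\bar x(k+1))-\nabla F(\bar x))$.

*Parameters.* We will use

$$hr\le\tfrac14,\qquad h\ell\le\tfrac15,\qquad 3h\beta^2\Lambda\le\tfrac23r,\qquad r(1+\tfrac12\ell^2)\ge\tfrac12\ell^2. \tag{13}$$

The first two hold because (8) and $\alpha\Lambda\ge4$ give $1/h\ge32+\frac52\ell^2$. For the third, (8) gives $h\alpha\Lambda\le\frac18$, so $3h\beta^2\Lambda\le\frac38\beta^2/\alpha$. With $\alpha\ge\beta$, it also gives $1/h\ge\beta^2\max\{\Lambda+3\Lambda^2,2\}\ge3\beta^2\Lambda$. The fourth follows from $r\ge\min\{4\ell^2,\frac32\}$.

*Disagreement.* Both $e$ and $z$ lie in $\mathcal D$, and $2z^\top g\ge-\|z\|^2-\ell^2\|e\|^2$. So (7) gives $D\ge rV_k+(\frac52+\frac12\ell^2)\|e\|^2$. By (8) and (13), $hR\le\frac32\|e\|^2+\frac23rV_k$. Lemma 1 and the last inequality in (13) now yield

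$$r\,\mathbb E_kV(e^+,s^+)\le\big(1-\tfrac{hr}3\big)rV_k-\tfrac{h\ell^2}2\|e\|^2+rh^2S. \tag{14}$$

By (7), $\beta^2\lambda\ge16\ell^2$. Together with the first inequality in (4), this gives

$$V(0,\delta)\le\tfrac32\beta^2\|\delta\|_L^2\le\frac{3\|\beta^2L\delta\|^2}{2\beta^2\lambda}\le\tfrac3{32}h^2\|p+\bar\zeta\|^2.$$

Since $V$ is a nonnegative quadratic form, $V_{k+1}\le(1+\frac{hr}4)V(e^+,s^+)+(1+\frac4{hr})V(0,\delta)$. Using (14) and $\frac3{32}(4+hr)\le\frac25$, we get

$$r\,\mathbb E_kV_{k+1}\le\big(1-\tfrac{hr}{12}\big)rV_k-\tfrac{h\ell^2}2\|e\|^2+\tfrac{2h}5\big(\|p\|^2+n\sigma^2\big)+2h^2S. \tag{15}$$

*Mean.* Let $p_0=(I-K)\nabla F(\bar x)$. The PL inequality gives $\|p_0\|^2\ge2\mu\Phi_k$, and smoothness gives $\|p-p_0\|\le\ell\|e\|$. Thus $2p_0^\top p\ge2\mu\Phi_k+\|p\|^2-\ell^2\|e\|^2$. Since $F$ is $\ell$-smooth and $h\ell\le\frac15$,

$$\begin{aligned}\mathbb E_k\Phi_{k+1}&\le\Phi_k-hp_0^\top p+\tfrac{\ell h^2}2\big(\|p\|^2+n\sigma^2\big)\\&\le(1-h\mu)\Phi_k+\tfrac{h\ell^2}2\|e\|^2-\tfrac{2h}5\|p\|^2+\tfrac h{10}n\sigma^2.\end{aligned} \tag{16}$$

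*Sum.* Add (15) and (16). The terms in $\|e\|^2$ and $\|p\|^2$ cancel. With $\Psi_k=rV_k+\Phi_k$ and $c=\min\{r/12,\mu\}$, we have $hc<1$, and iteration gives

$$\mathbb E\Psi_k\le(1-hc)^k\Psi_0+\big(2hS+\tfrac12n\sigma^2\big)/c.$$

It remains to pass from function values to distances. A function with Lipschitz gradient that attains its minimum and satisfies PL has quadratic growth: $\|y-\mathcal P_{X^*}(y)\|^2\le C_0(f(y)-f^*)$ for some $C_0$ and all $y$ [Karimi et al., 2016, Theorem 2]. With (4), this gives

$$\|x_i(k)-\mathcal P_{X^*}(x_{\rm av}(k))\|^2+\Phi_k\le3V_k+(2C_0+1)\Phi_k.$$

The right side is at most a constant multiple of $\Psi_k$, which proves the theorem. ∎

## B The Constants $\eta$, $\epsilon_i$, $A$, $B$: Proof of Theorem 1(ii)

*Rate.* The definitions give $\epsilon_2\le\beta/2$, $\epsilon_3\ge\alpha/(2\beta)$ and $\epsilon_3\ge\epsilon_1/\lambda\ge\beta\Lambda/(\nu_1\lambda)$. Hence, for every $\beta>0$,

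$$\frac{\epsilon_2}{\epsilon_3}\le\min\Big\{\frac{\beta^2}\alpha,\ \frac{\nu_1\lambda}{2\Lambda}\Big\}\le r. \tag{17}$$

The step-size condition in (ii) forces $\epsilon_4>0$, and hence $\alpha>\beta$. Put

$$\theta=\frac\eta{2\epsilon_4},\qquad q_0=h\Big(\frac{\epsilon_2}{\epsilon_3}-\theta\epsilon_5h\Big),\qquad S_0=(2\alpha^2+\beta^2)\Lambda^2\,\frac{nd\Delta^2}4+2n\sigma^2.$$

That condition gives $q_0>0$. By substitution, $\rho=1-q_0/2$ and $A\Delta^2+B\sigma^2=\theta h^2S_0/q_0$. Since $\epsilon_4<\epsilon_1$, we have $\theta\ge2\sqrt2$ and $\theta\Lambda\ge\theta\lambda\ge1$.

*Step-size.* We have $\epsilon_5\ge3(\alpha^2\Lambda^2+\ell^2)$ and $\epsilon_5^2\ge4\beta^2\Lambda^2\cdot3\beta^2$. Therefore

$$H\le\big(\tfrac32+\tfrac{3\sqrt3}4\big)\epsilon_5<2.8\,\epsilon_5<\theta\epsilon_5.$$

With (17), this gives $q\ge q_0>0$. So part (i) applies, $q_0<1$, and $\rho\in(0,1)$.

*Noise.* Since $\alpha>\beta$,

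$$\theta(2\alpha^2+\beta^2)\Lambda^2\ge\tfrac32\theta(\alpha^2+\beta^2)\Lambda^2\ge\tfrac32(2\alpha^2\Lambda^2+\beta^2\Lambda).$$

As also $\theta\ge\frac32$, we get $\frac32S\le\theta S_0$.

The right side of (6) is therefore at most $\frac32V_0(1-q_0)^k+A\Delta^2+B\sigma^2$. Take square roots, and use Jensen's inequality and $\sqrt{1-q_0}\le\rho$. This gives (ii) for any $C>\sqrt{3V_0/2}$. ∎
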